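\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]

\title{A Speed Limit for Tuning the Bias in\\ Variance-Reduced Stochastic Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SVAG method of Morin and Giselsson interpolates between SAG and SAGA through a weight that sets its bias.
We ask what it costs to change this weight while the method runs.
On a sum of $n$ convex $L$-smooth functions, both SAG and SAGA converge for every step-size below $1/(2L)$.
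Suppose instead that the weight is chosen before each sample and needs about $T\le n$ iterations to travel from one method to the other.
We prove that the largest step-size that guarantees mean-square convergence of the gradient is then of order $\max\{T,\sqrt n\}/(nL)$.
Above this level, a periodic schedule fixed in advance destabilizes a strongly convex problem in one dimension.
If the weight may depend freely on the current sample, the threshold drops to order $1/(nL)$, which suffices even for cocoercive operators.
\end{abstract}

\section{Introduction}
Variance-reduced stochastic gradient methods minimize a finite sum of convex $L$-smooth functions,
\begin{equation}\label{eq:opt}
\min_{x\in\R^N}F(x):=\tfrac1n\sum_{i=1}^n f_i(x),
\end{equation}
by evaluating one gradient per iteration and reusing older evaluations.
The classic examples SAG \cite{sag} and SAGA \cite{saga} differ in a single number, the weight given to the difference between the new gradient and the stored one.
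Morin and Giselsson \cite{mg} made this weight a free parameter and called the resulting method SVAG.
They proved that SAG and SAGA both converge on \eqref{eq:opt} for all step-sizes below $\frac1{2L}$.
For cocoercive operators that need not be gradients, their bound for SAG is only of order $\frac1{nL}$.

In their experiments, the best weight depends on the problem and matters mostly in the early iterations.
This invites changing it during the run, and doing so looks harmless: SAG and SAGA store the same data and have the same fixed points.
This paper determines when it is harmless.

\subsection{Problem and Algorithm}
Following \cite{mg}, we place \eqref{eq:opt} inside the problem of finding $x\in\R^N$ with
\begin{equation}\label{eq:root}
0=Rx:=\tfrac1n\sum_{i=1}^nR_ix,
\end{equation}
where each $R_i$ is $\frac1L$-cocoercive. The choice $R_i=\nabla f_i$ gives \eqref{eq:opt}.
We study Algorithm~\ref{alg}, which is SAG if $\theta_k\equiv1$ and SAGA if $\theta_k\equiv n$.

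\begin{algorithm}[h]
\caption{SVAG with varying innovation weight}\label{alg}
\begin{algorithmic}
\STATE \textbf{input} $x^0,y_1^0,\dots,y_n^0\in\R^N$, step-size $\lambda>0$, a rule for the weights $\theta_k$
\FOR{$k=0,1,\dots$}
\STATE Draw $i^k$ uniformly from $\{1,\dots,n\}$ and set $d^k=R_{i^k}x^k-y^k_{i^k}$
\STATE $x^{k+1}=x^k-\lambda\big(\frac{\theta_k}{n}d^k+\frac1n\sum_{j=1}^ny_j^k\big)$
\STATE $y^{k+1}_{i^k}=R_{i^k}x^k$, and $y_j^{k+1}=y_j^k$ for $j\ne i^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We distinguish three nested classes of weights.
A \emph{schedule} is a deterministic sequence.
\emph{Predictable} weights may depend on everything that happened before $i^k$ was drawn.
\emph{Sample-dependent} weights may also depend on $i^k$.
Weights in $[1,n]$ have \emph{transition time} $T\in[1,n]$ if
\begin{equation}\label{eq:speed}
\big|\sqrt{\theta_{k+1}/n}-\sqrt{\theta_k/n}\big|\le1/T\quad\text{for all }k.
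\end{equation}
A passage from SAG to SAGA then takes about $T$ iterations or more. The case $T=1$ is no restriction.

\subsection{Contribution}
Call a step-size \emph{safe} for a class of weights if $\E\norm{\nabla F(x^k)}^2\to0$ for all weights in the class, all solvable problems \eqref{eq:opt}, and all $x^0$, with $y_i^0=\nabla f_i(x^0)$.
We find the supremum of the safe step-sizes up to absolute constants.

\begin{center}
\begin{tabular}{ll}
\toprule
Weights in $[1,n]$ & Largest safe $\lambda L$\\
\midrule
Scheduled or predictable, transition time $T$ & $\Theta(\max\{T,\sqrt n\}/n)$\\
\quad one pass over the data per transition ($T=n$) & $\Theta(1)$\\
\quad no restriction ($T=1$) & $\Theta(1/\sqrt n)$\\
Sample-dependent, no restriction & $\Theta(1/n)$\\
\bottomrule
\end{tabular}
\end{center}

Two convergence theorems give the sufficient conditions.
The one for predictable weights includes a linear rate under strong convexity.
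It shows that any tuning rule keeps the complexity of SAGA, up to constants and the argument of a logarithm, once it is made predictable and slowed to $T=n$.
The one for sample-dependent weights needs only cocoercivity.

Two counterexamples give the necessary conditions.
The first uses a periodic schedule, so knowledge of the past iterates does not make the worst case any worse.
The second only switches between SAG and SAGA.
In \cite{mg}, the gradient property enlarges the step-size of SAG by a factor of order $n$.
Free scheduling reduces this gain to $\sqrt n$, and dependence on the sample removes it.

\subsection{Related Work}
The closest work is an earlier version \cite{asvag} of \cite{mg}.
It proposes ASVAG, which computes a weight in $[-n,n]$ from the current sample, and tests it without proving convergence.
Theorem~\ref{thm:op} applies to ASVAG. Our counterexamples concern classes of rules and make no claim about that particular rule.

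The analyses we know keep the bias fixed.
For $\theta=n/2$, the bounds of \cite{mg} and of Driggs, Liang and Sch\"onlieb \cite{driggs} allow step-sizes of order $\frac1{nL}$.
Zhu, Heath and Mitra \cite{zhu} give a common proof for SAG and SAGA.
Yin et al.\ \cite{yin} schedule a coefficient in SVRG, but their estimator is unbiased for every value of it.

Several of our tools are borrowed.
Evaluating $F$ at an iterate shifted along the average stored gradient comes from \cite{sag,mg}.
The lower model built from the stored gradients is familiar from SDCA and MISO \cite{sdca,miso}, and Moreau envelopes serve as Lyapunov functions in \cite{dd}.
Here the shift and the envelope parameter are coupled to the current weight.
That fast switching can destabilize a family of stable systems is classical in control \cite{liberzon}.
Our scheduled counterexample is inspired by the temperature ratchets of statistical physics \cite{ratchet}.

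\section{Preliminaries and Notation}
An operator $R$ is $\frac1L$-cocoercive if $\ip{Rx-Ry}{x-y}\ge\frac1L\norm{Rx-Ry}^2$ for all $x,y$.
A convex function is $L$-smooth if its gradient has this property.
We write $f^*$ for the convex conjugate.
For convex $L$-smooth $f$, one gradient step on $f-\ip y\cdot$ shows that
\begin{equation}\label{eq:fy}
f(x)+f^*(y)-\ip yx\ge\tfrac1{2L}\norm{\nabla f(x)-y}^2.
\end{equation}
For convex $L$-smooth $F$ and $\gamma>0$, the Moreau envelope is
\begin{equation}\label{eq:env}
F_\gamma(z)=\min_p\big\{F(p)+\tfrac1{2\gamma}\norm{z-p}^2\big\}=\max_v\big\{\ip vz-F^*(v)-\tfrac\gamma2\norm v^2\big\}.
\end{equation}
It is $\min\{L,\gamma^{-1}\}$-smooth. The maximum is attained at $G=\nabla F_\gamma(z)$, and $G=\nabla F(z-\gamma G)$.
We set $F_0=F$. See \cite{bc} for these facts.

Let $(\F_k)$ be a filtration such that $i^k$ is independent of $\F_k$ and $\F_{k+1}$-measurable, and let $\E_k=\E[\,\cdot\,|\F_k]$.
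Predictable weights $\theta_k$ are $\F_k$-measurable, and sample-dependent ones are $\F_{k+1}$-measurable.
The initial state is deterministic, so each iterate is a bounded random variable.
We use Doob's maximal inequality and the following special case of \cite[Theorem 1]{rs}.

\begin{prop}\label{prop:rs}
Let $V_k,D_k\ge0$ be $\F_k$-measurable with $\E_kV_{k+1}\le V_k-D_k$ for all $k$.
Then, almost surely, $V_k$ converges and $\sum_kD_k<\infty$.
\end{prop}

\section{Convergence}
We work under one of two assumptions.

\begin{ass}\label{ass:op}
Each $R_i$ is $\frac1L$-cocoercive, and \eqref{eq:root} has a solution $x^\star$.
\end{ass}

\begin{ass}\label{ass:grad}
Each $R_i=\nabla f_i$, where $f_i$ is convex and $L$-smooth and $f_i^*(y_i^0)<\infty$. Moreover, $F^\star=\inf F>-\infty$.
\end{ass}

The condition on $y_i^0$ holds if $y_i^0$ is a gradient of $f_i$, or if $y_i^0=0$ and $f_i$ is bounded below.

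\subsection{Reformulation}
Define
\[
\alpha_k=\tfrac{\theta_k}n,\qquad g^k=Rx^k,\qquad m^k=\tfrac1n\sum_iy_i^k,\qquad\sigma_k^2=\tfrac1n\sum_i\norm{R_ix^k-y_i^k}^2.
\]
Algorithm~\ref{alg} then gives
\begin{equation}\label{eq:xm}
x^{k+1}=x^k-\lambda(\alpha_kd^k+m^k),\qquad m^{k+1}=m^k+\tfrac1nd^k,
\end{equation}
where $\E_kd^k=g^k-m^k$ and $\E_k\norm{d^k}^2=\sigma_k^2\ge\norm{g^k-m^k}^2$.
Our first Lyapunov function does not involve the weight.

\begin{lem}\label{lem:op}
Let Assumption~\ref{ass:op} hold, let the weights be sample-dependent with $|\theta_k|\le n$, and let $\lambda L\le\frac1{6n+2}$.
Then $W_k=\norm{g^k}^2+2\sigma_k^2$ satisfies $\E_kW_{k+1}\le W_k-\frac1{2n}\sigma_k^2$.
\end{lem}

Under Assumption~\ref{ass:grad}, subtract a constant from the $f_i$ so that $F^\star=0$, and set
\[
\ell_k=\tfrac1n\sum_i\big(\ip{y_i^k}{x^k}-f_i^*(y_i^k)\big),\qquad\Delta_k=F(x^k)-\ell_k.
\]
The Fenchel--Young inequality and \eqref{eq:fy} give
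\begin{equation}\label{eq:model}
F(p)\ge\ell_k+\ip{m^k}{p-x^k}\quad\text{for all }p,\qquad\qquad\sigma_k^2\le2L\Delta_k.
\end{equation}
Fix $\tau\in[0,\frac n{80}]$. For $\alpha\in(0,1]$, let
\[
a=\alpha(1-\tfrac\tau n),\qquad\kappa=1+\tfrac\alpha4,\qquad\beta=\lambda\tau\alpha,\qquad\gamma=\beta a/\kappa,
\]
and define
\[
V_k(\alpha)=F_\gamma(x^k+\beta m^k)+\tfrac{\lambda n}2\norm{m^k}^2-\tfrac14\ell_k,\qquad G_k(\alpha)=\nabla F_\gamma(x^k+\beta m^k).
\]
A larger $\tau$ makes $V_k$ less sensitive to sampling noise and more sensitive to changes of $\alpha$.
The next two lemmas quantify these effects.

\begin{lem}\label{lem:step}
Let Assumption~\ref{ass:grad} hold. For all $\alpha\in(0,1]$,
\begin{equation}\label{eq:Vbounds}
0\le V_k(\alpha)\le\tfrac34F(x^k)+\tfrac14\Delta_k+\lambda n\norm{m^k}^2.
\end{equation}
Let $\nu=\min\{\lambda L,\frac5{4\tau}\}$, with $\nu=\lambda L$ if $\tau=0$.
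If $\lambda L(1+n\nu)\le\frac1{16}$ and the weights are predictable and in $[1,n]$, then
\[
\E_kV_{k+1}(\alpha_k)\le V_k(\alpha_k)-\tfrac\lambda4\big(\alpha_k\norm{G_k(\alpha_k)}^2+\norm{m^k}^2\big)-\tfrac1{8n}\Delta_k.
\]
\end{lem}

\begin{lem}\label{lem:jump}
Let Assumption~\ref{ass:grad} hold, and let $\alpha,\alpha'\in(0,1]$ satisfy $|\sqrt\alpha-\sqrt{\alpha'}|\le\frac1T\le\sqrt\alpha$. Then
\[
V_k(\alpha)\le V_k(\alpha')+\tfrac{9\lambda\tau}T\big(\alpha\norm{G_k(\alpha)}^2+\norm{m^k}^2\big).
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:op}]
Write $x^{k+1}=x^k-\lambda(g^k+e^k)$ with $e^k=\alpha_kd^k-(g^k-m^k)$. Then $\E_k\norm{e^k}^2\le4\sigma_k^2$.
Let $\Gamma^2=\frac1n\sum_i\norm{R_ix^{k+1}-R_ix^k}^2$, so that $\norm{g^{k+1}-g^k}\le\Gamma$.
Cocoercivity gives $\Gamma^2\le-\lambda L\ip{g^{k+1}-g^k}{g^k+e^k}$. Hence
\[
\norm{g^{k+1}}^2-\norm{g^k}^2\le\big(1-\tfrac2{\lambda L}\big)\Gamma^2+2\Gamma\norm{e^k}\le\big(8n+1-\tfrac2{\lambda L}\big)\Gamma^2+\tfrac1{8n}\norm{e^k}^2.
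\]
Young's inequality gives $\sigma_{k+1}^2\le(1+\frac1{2n})(\sigma_k^2-\frac1n\norm{d^k}^2)+(2n+1)\Gamma^2$, so
\[
\E_k\sigma_{k+1}^2\le(1-\tfrac1{2n})\sigma_k^2+(2n+1)\E_k\Gamma^2.
\]
Add twice this to the conditional expectation of the previous display.
The coefficient of $\E_k\Gamma^2$ becomes $12n+3-\frac2{\lambda L}\le0$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We drop the index $k$ and write $z=x+\beta m$.
By \eqref{eq:model}, $F_\gamma(z)\ge\ell+(\beta-\frac\gamma2)\norm m^2\ge\ell$.
Since also $F_\gamma\ge0$, we get $V\ge0$.
If $\tau>0$, then $\beta^2/\gamma=\lambda\tau\kappa/(1-\frac\tau n)\le\lambda n$, and $p=x$ in \eqref{eq:env} gives $F_\gamma(z)\le F(x)+\frac{\lambda n}2\norm m^2$.
This also holds if $\tau=0$, which proves \eqref{eq:Vbounds}.

Now let $\alpha=\alpha_k$, $G=G_k(\alpha)$, and $z^+=x^{k+1}+\beta m^{k+1}$.
By \eqref{eq:xm}, $z^+=z-\lambda(ad+m)$.
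We have $\lambda a^2\min\{L,\gamma^{-1}\}\le\nu$, because $\lambda a^2/\gamma=a\kappa/(\tau\alpha)$ when $\tau>0$.
The three parts of $V$ therefore satisfy
\begin{align*}
\E_kF_\gamma(z^+)&\le F_\gamma(z)-\lambda\ip G{a(g-m)+m}+\lambda\nu\sigma^2+\lambda^2L\norm m^2,\\
\tfrac{\lambda n}2\E_k\norm{m^{k+1}}^2&=\tfrac{\lambda n}2\norm m^2+\lambda\ip m{g-m}+\tfrac\lambda{2n}\sigma^2,\\
\E_k\ell_{k+1}&=\ell+\tfrac1n\Delta-\lambda\big((\alpha+\tfrac1n)\ip m{g-m}+\norm m^2+\tfrac\alpha n\sigma^2\big).
\end{align*}
For the last line, note that replacing $y_i$ by $\nabla f_i(x)$ turns the $i$th term of $\ell$ into $f_i(x)$. Moving $x$ then adds $\ip{m^{k+1}}{x^{k+1}-x}$.
We combine the three lines, using $\lambda L\le\frac1{16}$ and $\frac1{4n}\ip m{g-m}\le\frac1{16}\norm m^2+\frac1{4n}\sigma^2$:
\begin{equation}\label{eq:drift}
\frac{\E_kV_{k+1}(\alpha)-V_k(\alpha)}\lambda\le\ip{\kappa m-aG}{g-m}-\ip Gm+\tfrac38\norm m^2+(\nu+\tfrac1n)\sigma^2-\frac\Delta{4\lambda n}.
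\end{equation}

The point $p=z-\gamma G$ satisfies $\nabla F(p)=G$ and, by the choice of $\gamma$, $p-x=\frac\beta\kappa(\kappa m-aG)$.
Monotonicity of $\nabla F$ thus gives $\ip{\kappa m-aG}{g-G}\le0$. If $\tau=0$, this holds because $G=g$.
So the first two terms on the right of \eqref{eq:drift} are at most
\begin{align*}
-a\norm G^2-\kappa\norm m^2+(a+\tfrac\alpha4)\ip Gm
&\le-(\tfrac a2-\tfrac\alpha8)\norm G^2-(1+\tfrac\alpha8-\tfrac a2)\norm m^2\\
&\le-\tfrac\alpha4\norm G^2-\tfrac58\norm m^2,
\end{align*}
where we used $\frac34\alpha\le a\le\alpha\le1$.
Finally, \eqref{eq:model} and the step-size condition give $(\nu+\frac1n)\sigma^2\le\frac\Delta{8\lambda n}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jump}]
Let $\beta',\gamma'$ correspond to $\alpha'$, and let $G=G_k(\alpha)$.
Inserting $v=G$ in the maximum in \eqref{eq:env} gives
\[
V_k(\alpha)-V_k(\alpha')\le(\beta-\beta')\ip G{m^k}+\tfrac12(\gamma'-\gamma)\norm G^2.
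\]
The hypothesis implies $\alpha'\le4\alpha$ and $|\alpha-\alpha'|\le3\sqrt\alpha/T$.
Since $0\le d\gamma/d\alpha\le2\lambda\tau\alpha$, we have $|\gamma-\gamma'|\le\lambda\tau|\alpha^2-\alpha'^2|\le15\lambda\tau\alpha/T$.
The right side is thus at most $\frac{\lambda\tau}T(3\sqrt\alpha\norm G\norm{m^k}+\frac{15}2\alpha\norm G^2)$, and Young's inequality finishes the proof.
\end{proof}

\subsection{Convergence Theorems}

\begin{thm}\label{thm:op}
Let Assumption~\ref{ass:op} hold, and let the weights be sample-dependent with $|\theta_k|\le n$. If
\[
\lambda L\le\frac1{6n+2},
\]
then $Rx^k\to0$ and $R_ix^k-y_i^k\to0$ for all $i$, almost surely and in mean square.
\end{thm}

\begin{thm}\label{thm:grad}
Let Assumption~\ref{ass:grad} hold, and let the weights be predictable and in $[1,n]$, with transition time $T$. If
\begin{equation}\label{eq:cond}
\lambda L\big(1+n\min\{\lambda L,100/T\}\big)\le\tfrac1{16},
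\end{equation}
then $\nabla F(x^k)\to0$ almost surely and
\[
\sum_{k=0}^\infty\E\norm{\nabla F(x^k)}^2\le16(\lambda^{-1}+2nL)\,C_0,
\]
where $C_0=F(x^0)-F^\star+\frac14\Delta_0+\lambda n\norm{m^0}^2$.
If $F$ is also $\mu$-strongly convex, then
\[
\E[F(x^k)-F^\star]\le Q\,(1-Q^{-1})^k\,C_0,\qquad Q=16\big(n+\tfrac1{\lambda\mu}\big).
\]
\end{thm}

Condition \eqref{eq:cond} holds whenever
\begin{equation}\label{eq:simple}
\lambda L\le\max\Big\{\frac1{20\sqrt n},\ \frac T{1616\,n}\Big\}.
\end{equation}
At this step-size, $Q$ is of order $n+\min\{\sqrt n,n/T\}\,L/\mu$.
For $T=n$, this is the familiar $n+L/\mu$ of SAG and SAGA, although the weight may move over all of $[1,n]$ forever.
The first part of Theorem~\ref{thm:grad} needs no minimizer, so it covers logistic regression on separable data.

\begin{proof}[Proof of Theorem~\ref{thm:op}]
By Lemma~\ref{lem:op}, $\E W_k$ is non-increasing and $\sum_k\E\sigma_k^2<\infty$.
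With $e^k$ as in its proof, the numbers $c_k=\lambda(\E\norm{e^k}^2)^{1/2}$ are therefore square summable.
Let $r_k^2=\E\norm{x^k-x^\star}^2$.
Since $R$ is $\frac1L$-cocoercive and $\lambda L\le1$,
\[
\norm{x^k-\lambda g^k-x^\star}^2\le\norm{x^k-x^\star}^2-\tfrac\lambda L\norm{g^k}^2.
\]
Minkowski's inequality gives $r_{k+1}\le(r_k^2-\frac\lambda L\E\norm{g^k}^2)^{1/2}+c_k$.
Thus $r_k\le\bar r_k:=r_0+\sum_{l<k}c_l$, and
\[
r_{k+1}^2\le r_k^2-\tfrac\lambda L\E\norm{g^k}^2+\bar r_{k+1}^2-\bar r_k^2.
\]
Summing yields $\frac\lambda L\sum_{k<t}\E\norm{g^k}^2\le\bar r_t^2$, which is $o(t)$ because $(c_k)$ is square summable.
Hence $\liminf\E W_k=0$, and monotonicity gives $\E W_k\to0$.
By Proposition~\ref{prop:rs}, $W_k$ converges almost surely. The limit is zero by Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Let $F^\star=0$.
If $\lambda L\le100/T$, take $\tau=0$. Then $V_k(\alpha)$ does not depend on $\alpha$.
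Otherwise take $\tau=T/80$.
In that case \eqref{eq:cond} gives $n(100/T)^2\le\frac1{16}$, so $1/T\le n^{-1/2}\le\sqrt{\alpha_k}$, and Lemma~\ref{lem:jump} applies with $9\tau/T\le\frac18$.
In both cases, \eqref{eq:cond} is the step-size condition of Lemma~\ref{lem:step}.
With $\alpha_{-1}=\alpha_0$ and $\bar V_k=V_k(\alpha_{k-1})$, we obtain
\begin{equation}\label{eq:lyap}
\E_k\bar V_{k+1}\le\bar V_k-D_k,\qquad D_k=\tfrac\lambda8\norm{m^k}^2+\tfrac1{8n}\Delta_k.
\end{equation}
By \eqref{eq:Vbounds}, $\sum_k\E D_k\le C_0$.
The first two claims follow from
\[
\norm{g^k}^2\le2\norm{m^k}^2+4L\Delta_k\le16(\lambda^{-1}+2nL)D_k.
\]

Under strong convexity, \eqref{eq:model} at the minimizer $x^\star$ gives
\[
F(x^k)\le\Delta_k+\norm{m^k}\norm{x^k-x^\star}\le\Delta_k+\tfrac1\mu\norm{m^k}^2+\tfrac12F(x^k).
\]
So $F(x^k)\le2\Delta_k+\frac2\mu\norm{m^k}^2\le QD_k$.
By \eqref{eq:Vbounds}, also $\bar V_k\le\frac74\Delta_k+(\frac3{2\mu}+\lambda n)\norm{m^k}^2\le QD_k$.
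Hence \eqref{eq:lyap} gives $\E\bar V_k\le(1-Q^{-1})^kC_0$.
It also gives $D_k\le\bar V_k$, because $\bar V_{k+1}\ge0$, and the last claim follows.
\end{proof}

\section{Counterexamples}
We now show that both step-size conditions have the right order.

\begin{thm}\label{thm:low}
For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Suppose that
\[
\text{(a)}\quad C\max\{T,\sqrt n\}/n\le\min\{1,\lambda L\}\qquad\text{or}\qquad\text{(b)}\quad C/n\le\min\{1,\lambda L\}.
\]
Then there are convex $L$-smooth $f_i:\R\to\R$, with $F$ strongly convex and minimized at $0$, and weights in $[1,n]$, such that the run from $x^0=1$, $y_i^0=f_i'(1)$ satisfies
\[
\Pr\Big(\max_{k\le jn}|x^k|\ge2^j\Big)\ge(1-\eta)^j\quad\text{for all }j\ge1.
\]
In case (a), the weights form a periodic schedule with transition time $T$.
In case (b), they are sample-dependent and take only the values $1$ and $n$.
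\end{thm}

\begin{cor}
The supremum of the safe values of $\lambda L$ is $\Theta(\max\{T,\sqrt n\}/n)$ both for schedules and for predictable weights with transition time $T$.
For sample-dependent weights in $[1,n]$, it is $\Theta(1/n)$.
\end{cor}

\begin{proof}
Sufficiency follows from \eqref{eq:simple} and Theorem~\ref{thm:op}.
With $\eta=\frac12$, Theorem~\ref{thm:low} gives $\sum_{k\le jn}\E|x^k|^2\ge2^j$, so $\E|F'(x^k)|^2$ is unbounded.
If the left side of (a) or (b) exceeds $1$, it suffices to show that $\lambda L>2$ is unsafe.
This holds because SAGA on $f_i(x)=Lx^2/2$ has $\E x^k=(1-\lambda L)^kx^0$.
\end{proof}

Both examples use the regularized square hinge loss
\[
f(x)=\tfrac14x^2+\tfrac12\max(0,x)^2,\qquad\psi(x):=f'(x)=x+\tfrac12|x|.
\]
It satisfies $x\psi(x)=2f(x)$ and $f\le\psi^2\le3f$.
For an integer $q\le n$ and $0<\eps\le\frac23\lambda L$, let $f_i=\frac\eps\lambda f$ for $i\le q$ and $f_i=0$ for $i>q$.
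After multiplying the $y_i$ by $\lambda/\eps$, we may assume that $f_i=f$ for $i\le q$ and that the step-size is $\eps$.
The entries $y_i$ with $i>q$ stay zero. Define
\[
h=\tfrac qn,\qquad b^k=\tfrac1q\sum_{i\le q}y_i^k,\qquad Y^k=\tfrac1q\sum_{i\le q}(y_i^k)^2,\qquad u^k=\sqrt{\eps q}\,b^k.
\]
With $\xi^k=d^k-\E_kd^k$, the iteration reads
\begin{equation}\label{eq:toy}
x^{k+1}=x^k-\eps(\alpha_kd^k+hb^k),\qquad b^{k+1}=b^k+\tfrac1qd^k,\qquad d^k=h(\psi(x^k)-b^k)+\xi^k.
\end{equation}
Conditioning on whether $i^k\le q$ shows that
\begin{equation}\label{eq:var}
h\big(Y^k-(b^k)^2\big)\le\E_k(\xi^k)^2\le h\max_{i\le q}(\psi(x^k)-y_i^k)^2.
\end{equation}

For $A>0$, we call a state
\begin{itemize}
\item \emph{loaded of size $A$} if $|u|=A$ and $|x|,\ \max_i|y_i|\le A$;
\item \emph{spread of size $A$} if $Y\ge A^2/100$ and $|x|,\ |u|,\ \max_i|y_i|\le3A$.
\end{itemize}
From a loaded state, SAG oscillates and fills the table with widely spread values.
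Those values act as sampling noise.
A varying weight converts the noise into a shift of the table average, which produces a larger loaded state.

The iteration is positively homogeneous, so we take $A=1$ in the proofs.
Constants in $O(\cdot)$ are absolute.
A random quantity is $o(1)$ if it tends to zero in probability in the stated limit, uniformly in $n\ge q$ and in the initial state.

\begin{lem}\label{lem:release}
Run $K=\lfloor n/4\rfloor$ iterations with $\theta_k=1$ from a loaded state of size $A$.
With probability tending to one as $\eps\to0$ and $\eps q\to\infty$, the final state is spread of size $A$ and $\max_{k\le K}|x^k|\ge A/3$.
\end{lem}

\begin{proof}
Let $\omega=\sqrt{\eps q}/n$ and $\zeta^k=\sqrt{\eps/q}\,\xi^k$. Then \eqref{eq:toy} becomes
\[
u^{k+1}=(1-\tfrac1n)u^k+\omega\psi(x^k)+\zeta^k,\qquad x^{k+1}=x^k-\omega u^{k+1}.
\]
Let $H_k=f(x^k)+\frac12(u^k)^2$, so that $\frac12\le H_0\le\frac54$, and let $k_*$ be the first $k$ with $H_k>2$.
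For $k<k_*$, the whole state is $O(1)$.
Moreover, $\omega^2$, $n^{-2}$, $h/q^2$ and $\E_k(\zeta^k)^2$ are all $O(\eps/n)$, since $\eps q\ge1$.
Because $\psi$ is Lipschitz continuous, expansion gives, for $k<k_*$,
\begin{align*}
H_{k+1}-H_k&=-\tfrac1n(u^k)^2+u^k\zeta^k+O\big(\tfrac\eps n+(\zeta^k)^2\big),\\
x^{k+1}u^{k+1}-x^ku^k&=\omega\big(4f(x^k)-2H_k\big)-\tfrac1nx^ku^k+x^k\zeta^k+O\big(\tfrac\eps n+(\zeta^k)^2\big),\\
Y^{k+1}&=(1-\tfrac1n)Y^k+\tfrac1n\psi(x^k)^2+\upsilon^k.
\end{align*}
Here $\upsilon^k$ is a martingale difference with conditional variance $O(h/q^2)$.
By Doob's and Markov's inequalities, the partial sums of the martingale terms and of the $O(\cdot)$ terms are $o(1)$, uniformly up to $\min\{k_*,K\}$.

The first identity gives $H_k\le H_0+o(1)$ up to that time. So, with probability tending to one, $k_*>K$ and $|x^K|,|u^K|,|y_i^K|\le3$.
Since $(u^k)^2\le2H_k$ and $K\le n/4$, it also gives $H_k\ge\frac12H_0-o(1)\ge\frac14-o(1)$.
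Sum the second identity and divide by $K\omega$, which tends to infinity. This gives
\[
\tfrac1K\sum_{k<K}f(x^k)\ge\tfrac18-o(1).
\]
As $f(x)\le\frac34x^2$, some $|x^k|$ is at least $\frac13$.
Finally, unroll the third identity, treating the $\upsilon^k$ by summation by parts.
Since $(1-\frac1n)^K\ge\frac34$ and $\psi^2\ge f$, we get $Y^K\ge\frac3{128}-o(1)$.
\end{proof}

\subsection{Scheduled Weights Case}
Fix a small $\rho>0$, and set
\[
\eps=\rho^{-12}/\sqrt q,\qquad s=\eps h,\qquad P=\lceil\rho^{-7}/s\rceil.
\]
Let $r:[0,\infty)\to[0,1]$ be the continuous piecewise linear function with three consecutive stages.
\begin{itemize}
\item \emph{Cooling:} $r$ rises from $0$ to $\rho^2$ in time $\rho^2$, and stays there for time $\rho^{-5}$.
\item \emph{Heating:} $r$ rises to $1$, stays at $1$, and falls to $0$, each in time $\rho^2$.
\item \emph{Freezing:} $r=0$ from then on.
\end{itemize}
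A \emph{stroke} consists of $P$ iterations with $\alpha_k=\max\{1/n,r(sk)^2\}$ for $0\le k<P$.
It begins and ends with the SAG weight, and $\sqrt{\alpha_k}$ changes by at most $s\rho^{-2}$ per iteration.

Cooling brings $x$ close to zero, heating gives it a centered random displacement, and freezing holds it there.
Because $\psi$ is asymmetric, the gradients stored during freezing have a positive mean.

\begin{lem}\label{lem:ratchet}
Run $J=\lfloor\rho^{10}n/P\rfloor$ strokes from a spread state of size $A$.
For every sufficiently small fixed $\rho$, the final state is loaded of size at least $6A$ with probability at least $1-O(\rho)-o(1)$ as $q\to\infty$.
\end{lem}

\begin{proof}
Let $K=JP$.
As $q\to\infty$, we have $s\le\eps\to0$ and $ns=\eps q\to\infty$. Hence $J\to\infty$ and $K/n\to\rho^{10}$.
Put $X^k=x^k/\sqrt\eps$, $B^k=b^k/\sqrt\eps=\rho^{12}u^k$, and $w^k=-\sqrt\eps\,\xi^k$. Then \eqref{eq:toy} becomes
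\begin{align}
X^{k+1}&=X^k-s\alpha_k\psi(X^k)-s(1-\alpha_k)B^k+\alpha_kw^k,\label{eq:X}\\
B^{k+1}&=B^k+\tfrac1n\big(\psi(X^k)-B^k\big)-\tfrac1{\eps q}w^k.\label{eq:B}
\end{align}

\emph{Step 1: a reference process.}
Let $k_*$ be the first $k$ with $|x^k|>4$ or $Y^k-(b^k)^2<\frac1{200}$.
For $k<k_*$, we have $|y_i^k|\le6$, and \eqref{eq:var} gives
\begin{equation}\label{eq:w}
\E_kw^k=0,\qquad\tfrac s{200}\le\E_k(w^k)^2\le144s,\qquad|w^k|\le24\sqrt\eps.
\end{equation}
For $k\ge k_*$, redefine $w^k$ as $\pm\sqrt s$ with independent fair signs, and enlarge the filtration accordingly.
Then \eqref{eq:w} holds for all $k$, while \eqref{eq:X} and \eqref{eq:B} hold for $k<k_*$. Define
\[
Z^0=0,\qquad Z^{k+1}=Z^k-s\alpha_k\psi(Z^k)+\alpha_kw^k.
\]
The map $z\mapsto z-s\alpha_k\psi(z)$ fixes $0$ and is $(1-s\alpha_k/2)$-Lipschitz. Therefore
\begin{align}
\E(Z^{k+1})^2&\le(1-s\alpha_k/2)\,\E(Z^k)^2+144s\alpha_k^2,\label{eq:Z2}\\
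\E_k(Z^{k+1})^4&\le(Z^k)^4+O(s)\big((Z^k)^2+\eps\big).\label{eq:Z4}
\end{align}
By \eqref{eq:Z2}, $\E(Z^k)^2\le288$ for all $k$.
At the end of each cooling stage, it gives $\E(Z^k)^2=O(e^{-1/(3\rho)}+\rho^4)=O(\rho^4)$.
By \eqref{eq:Z4} and optional stopping,
\begin{equation}\label{eq:Zmax}
\Pr\Big(\max_{k\le K}\sqrt\eps\,|Z^k|>\tfrac12\Big)=O(\eps^2sK)=O(\eps^3q)=o(1).
\end{equation}

\emph{Step 2: the mean gradient is positive.}
Let $S_j$ be the sum of $\alpha_kw^k$ over the heating stage of stroke $j$, and condition on the past at the start of that stage.
By \eqref{eq:w}, $S_j$ has mean zero and second moment between $\rho^2/400$ and $O(\rho^2)$.
Its partial sums also satisfy \eqref{eq:Z4}, so its fourth moment is $O(\rho^2(\rho^2+\eps))=O(\rho^4)$.
H\"older's inequality gives $\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}$.
Hence $\psi(S_j)=S_j+\frac12|S_j|$ has conditional mean at least $2c\rho$, for an absolute constant $c>0$.
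Chebyshev's inequality for martingale differences now yields
\[
\tfrac1J\sum_{j=1}^J\psi(S_j)\ge2c\rho-o(1).
\]

For $k$ in the freezing stage of stroke $j$, the difference $Z^k-S_j$ has three parts.
They are the value of $Z$ at the end of cooling, the drift $-\sum s\alpha_l\psi(Z^l)$ since then, and the noise $\frac1n\sum w^l$ during freezing.
Their root mean squares are $O(\rho^2)$, $O(\rho^2+sP/n)$ and $O(\sqrt{sP}/n)$.
So $\E|\psi(Z^k)-\psi(S_j)|=O(\rho^2)$ for large $q$.
The other iterations make up a fraction $O(\rho^2)$ of the stroke, and for them this expectation is $O(1)$.
Thus $\frac1K\sum_{k<K}\psi(Z^k)$ and $\frac1J\sum_j\psi(S_j)$ differ by $O(\rho^2)$ in absolute mean.
By Markov's inequality, with probability at least $1-O(\rho)-o(1)$,
\begin{equation}\label{eq:force}
\tfrac1K\sum_{k<K}\psi(Z^k)\ge c\rho,\qquad\tfrac1K\sum_{k<K}|\psi(Z^k)|\le\rho^{-1}.
\end{equation}

\emph{Step 3: comparison with the algorithm.}
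Let $\bar k=\min\{k_*,K\}$ and $\bar B=\max_{k\le\bar k}|B^k|$.
The product of $1-s\alpha_k/2$ over any $P$ consecutive iterations is at most $\frac12$.
Subtracting the recursion for $Z$ from \eqref{eq:X} therefore gives
\begin{equation}\label{eq:compare}
|X^k-Z^k|\le2^{-\lfloor k/P\rfloor}\tfrac3{\sqrt\eps}+2sP\bar B\qquad(k\le\bar k).
\end{equation}
Insert this in \eqref{eq:B} and sum.
We have $|B^0|\le3\rho^{12}$, $sP=O(\rho^{-7})$, $K/n\le\rho^{10}$, and $P/(n\sqrt\eps)=O(\rho^{17}\sqrt\eps)=o(1)$.
The martingale term has variance $O(sK/(\eps q)^2)=O(1/(\eps q))$, so its partial sums are $o(1)$.
Hence, uniformly for $k\le\bar k$,
\[
\Big|B^k-\tfrac1n\sum_{l<k}\psi(Z^l)\Big|\le3\rho^{12}+O(\rho^3)\bar B+o(1).
\]
On the event \eqref{eq:force}, this gives $\bar B\le O(\rho^9)+o(1)$ for small $\rho$.
The right side is then $O(\rho^{12})+o(1)$.

It remains to exclude stopping.
By \eqref{eq:Zmax} and \eqref{eq:compare}, $|x^{\bar k}|\le\frac72+o(1)$.
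With probability tending to one, at most $2\rho^{10}q$ of the $K$ sampled indices lie in $\{1,\dots,q\}$.
The untouched entries alone then give $Y^{\bar k}\ge\frac1{100}-18\rho^{10}$, while $(b^{\bar k})^2\le\eps\bar B^2=o(1)$.
So $k_*>K$ on the event \eqref{eq:force}, outside a set of vanishing probability.
Then $|x^K|\le4$, $|y_i^K|\le6$, and
\[
u^K=\rho^{-12}B^K\ge c/\rho-O(1)-o(1).
\]
For small $\rho$, this exceeds $6$ outside a further set of vanishing probability.
\end{proof}

\subsection{Sample-Dependent Weights Case}
A rule that sees the sample can shift $x$ by an amount of order $A$, rather than $\sqrt\eps A$.
Let $q=n$, $\eps=\Lambda/n$, and $\delta=10^{-5}$.

\begin{lem}\label{lem:sample}
From a spread state of size $A$, run $K=\lfloor\delta n\rfloor$ iterations with
\[
\theta_k=n\ \text{ if }\ d^k(x^k-A/3000)>0,\qquad\theta_k=1\ \text{ otherwise}.
\]
For every sufficiently large fixed $\Lambda$, the final state is loaded of size at least $6A$ with probability tending to one as $n\to\infty$.
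\end{lem}

\begin{proof}
Let $v_k=x^k-\frac1{3000}$, and let $k_*$ be the first $k$ with $|x^k|>4$.
Take $\Lambda$ so large that $|b^0|\le3/\sqrt\Lambda\le\delta$.
For $k<\min\{k_*,K\}$, we have $|y_i^k|\le6$, $|d^k|\le12$, and $|b^k|\le13\delta$.

Initially, the average of $|y_i|$ is at least $Y^0/3\ge\frac1{300}$, and at most $\delta n$ entries are overwritten.
So the positive parts and the negative parts of the entries each keep an average of at least $\frac1{600}-4\delta\ge\frac1{700}$.
Since $\psi(\frac1{3000})=\frac1{2000}$, it follows for $v_k\ne0$ and large $n$ that
\[
\operatorname{sign}(v_k)\,\E_k[\alpha_kd^k+b^k]\ge\tfrac1{700}-\tfrac1{2000}-\tfrac{12}n-13\delta\ge\tfrac1{2000}.
\]
Thus $v_{k+1}^2-v_k^2$ is at most $-\frac\eps{1000}|v_k|+O(\eps^2)$ plus a martingale difference of size $O(\eps)$.
Since $n\eps^2\to0$, with probability tending to one,
\[
v_k^2+\tfrac\eps{1000}\sum_{l<k}|v_l|\le v_0^2+1\le11\qquad\text{for all }k\le\min\{k_*,K\}.
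\]
This gives $k_*>K$ and $\frac1n\sum_{k<K}|v_k|=O(1/\Lambda)$. Therefore
\[
b^K=b^0+\tfrac1n\sum_{k<K}\big(\psi(x^k)-b^k+\xi^k\big)\ge\tfrac\delta{2000}-13\delta^2-O(\Lambda^{-1/2})-o(1).
\]
For large $\Lambda$, with probability tending to one, $b^K\ge\delta/4000$ and $u^K=\sqrt\Lambda\,b^K\ge6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
In case (a), fix $\rho$ so small that Lemma~\ref{lem:ratchet} applies and its $O(\rho)$ term is at most $\eta/4$.
Let $\chi=\max\{T,\sqrt n\}/n$ and $q=\lfloor\rho^{28}\chi^{-2}\rfloor\le n$.
Since $\chi\le\min\{1,\lambda L\}/C$, a large $C$ makes $q$ as large as we need and gives $\eps\le2\rho^{-26}\chi\le\frac23\lambda L$.
Moreover, $s\rho^{-2}=\rho^{-14}\sqrt q/n\le1/T$, so \eqref{eq:speed} holds.
In case (b), first fix a large $\Lambda$.
A large $C$ then makes $n$ as large as we need and gives $\eps=\Lambda/n\le\frac23\lambda L$.
In both cases, each of the two relevant lemmas fails with probability at most $\eta/2$.

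A cycle consists of the iterations of Lemma~\ref{lem:release}, followed by those of Lemma~\ref{lem:ratchet} in case (a) or of Lemma~\ref{lem:sample} in case (b).
In case (b), $A$ is the value of $|u|$ at the start of the cycle.
In case (a), the weights do not depend on $A$, so repeating the cycle gives a periodic schedule.
A cycle takes at most $n$ iterations.

The initial state is loaded of size $\frac32\sqrt{\eps q}\ge6$.
Given the past, a cycle that starts from a loaded state satisfies the conclusions of both lemmas with probability at least $1-\eta$.
So the first $j$ cycles all do so with probability at least $(1-\eta)^j$.
Cycle $j$ then starts with size at least $6^j$ and contains an iterate with $|x^k|\ge6^j/3\ge2^j$.
\end{proof}

For $T=1$, the same proof works with $q=n$.
Unrestricted schedules are therefore unstable above order $1/(\sqrt nL)$ even when all the $f_i$ are the same function, with condition number $3$.

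\section{Conclusion}
We determined, up to constants, the step-sizes at which the bias of SVAG can be changed during a run.
Predictable weights that need one pass over the data to move between SAG and SAGA allow a step-size of order $1/L$.
Faster changes lower the safe step-size in proportion to the transition time, until it levels off at order $1/(\sqrt nL)$.
Weights that react freely to the current sample lower it to order $1/(nL)$, where gradients have no remaining advantage over cocoercive operators.

Some questions remain.
The constants in the counterexamples are very large, so these examples settle the order of the thresholds without predicting behavior at moderate $n$.
They prove exponential growth of moments, and we have not shown almost sure divergence.
Finally, without strong convexity our theorems give convergence of the residuals, and convergence of the iterates is left open.

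\begin{thebibliography}{99}
\bibitem{mg} M.~Morin and P.~Giselsson. Cocoercivity, smoothness and bias in variance-reduced stochastic gradient methods. arXiv:1903.09009.
\bibitem{asvag} M.~Morin and P.~Giselsson. SVAG: Stochastic variance adjusted gradient descent and biased stochastic gradients. Earlier version of arXiv:1903.09009.
\bibitem{sag} M.~Schmidt, N.~Le~Roux, and F.~Bach. Minimizing finite sums with the stochastic average gradient. \emph{Math. Program.}, 162:83--112, 2017.
\bibitem{saga} A.~Defazio, F.~Bach, and S.~Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. \emph{NeurIPS}, 2014.
\bibitem{driggs} D.~Driggs, J.~Liang, and C.-B.~Sch\"onlieb. On biased stochastic gradient estimation. arXiv:1906.01133.
\bibitem{zhu} F.~Zhu, R.~W.~Heath~Jr., and A.~Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304.
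\bibitem{yin} Y.~Yin, Z.~Xu, Z.~Li, T.~Darrell, and Z.~Liu. A coefficient makes SVRG effective. \emph{ICLR}, 2025.
\bibitem{sdca} S.~Shalev-Shwartz and T.~Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{J. Mach. Learn. Res.}, 14:567--599, 2013.
\bibitem{miso} J.~Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. \emph{SIAM J. Optim.}, 25:829--855, 2015.
\bibitem{dd} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29:207--239, 2019.
\bibitem{liberzon} D.~Liberzon. \emph{Switching in Systems and Control}. Birkh\"auser, 2003.
\bibitem{ratchet} P.~Reimann, R.~Bartussek, R.~H\"au{\ss}ler, and P.~H\"anggi. Brownian motors driven by temperature oscillations. \emph{Phys. Lett. A}, 215:26--31, 1996.
\bibitem{bc} H.~H.~Bauschke and P.~L.~Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.
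\bibitem{rs} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 233--257. Academic Press, 1971.
\end{thebibliography}

\end{document}
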